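# Superadditive Duality in MIP by Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

### Optimal Price Functions, with Polynomial Time Evaluation for Rational Runs with Split Cuts

## Abstract

A terminated branch-and-cut run for a Mixed Integer Programming (MIP) problem is known to yield an optimal dual price function. That function is in general not superadditive, so it cannot be used to price new activities.

We show that the same tree, cuts and multipliers define an optimal solution of the *superadditive* dual. Branching may be on arbitrary integer linear forms, and the cuts may be local and generated by arbitrary functions of the superadditive dual class. At every right hand side the new function gives a bound at least as tight as the known one. For rational runs with split cuts, Gomory cuts included, it can be evaluated exactly in time polynomial in the encoding length of the run and of the argument.

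For Gomory cuts and an LP relaxation with finite optimum, the function can be made maximal by adjusting the run. For branch-and-bound without cuts there is an exact converse: the smallest tree has as many leaves as the smallest optimal price function of our form has terms.

## 1 Introduction

An optimal dual solution of a linear program (LP) proves optimality, bounds the optimal value at other right hand sides, and shows which new activities can be ignored. In MIP, a superadditive price function does all three. The usual constructions of such a function rely on cutting planes, whereas MIP problems are mostly solved by branch-and-cut.

Wolsey (1981) derived price functions from the cutting plane and the branch-and-bound methods for pure integer programs. Pachkova (2005, Theorem 3.3) showed that a terminated branch-and-cut run for a MIP, with variable branching and Gomory cuts $G^t_s$, gives the optimal nondecreasing price function

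$$
\max_t\Big(\pi^tq+\alpha^t+\sum_s\tilde\pi^t_sG^t_s(q)\Big),\tag{1}
$$

where $t$ runs over the leaves. Schrage and Wolsey (1985) tighten bounds of this kind with the dual solutions of inner nodes, and Güzelsoy and Ralphs (2007) give a further treatment of branch-and-cut. Deza et al. (2026) extend the branch-and-bound bounds to changes in all the data. These functions are in general not superadditive. The superadditive function in Pachkova (2005, Theorem 3.2) is only shown to be dual feasible.

Optimal superadditive functions are available by other routes. Generator functions (Klabjan (2007), Angulo et al. (2024)) require the solution of an integer program for each evaluation. Branching on 0-1 variables can be simulated by lift-and-project cuts (Dash (2005), Basu et al. (2020)). With general integer variables, however, split cuts may fail to solve a problem that has a small tree (Cook et al. (1990)).

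Our main result, Theorem 3.2, replaces (1) by a function built from the same run. It is optimal and superadditive, and nowhere larger than (1). For rational runs with split cuts it can be evaluated in time polynomial in the length of the run and of the argument. This covers lift-and-project and mixed integer rounding cuts, which Pachkova proposed for further research. Theorem 3.3 adds maximality for Gomory cuts, and Theorem 3.4 is the converse for runs without cuts.

Two earlier ideas underlie the construction. Shifting a disjunction by integers is the monoidal strengthening of Balas and Jeroslow (1980), applied to trees by Kazachkov and Balas (2023). In general, computing such a strengthening is a hard integer program; see Basu and Sankaranarayanan (2019). Keeping a tree while changing its branching thresholds is due to Gläser and Pfetsch (2023), who used it, with a quasi-polynomial search, to prove lower bounds on tree size.

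## 2 MIP Problems

We consider

$$
(P_{MIP})\qquad \max\{cx+dy:\ Ax+By\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+\},
$$

where $A$ and $B$ have $k$ rows. The data are real unless stated otherwise. Let $z(q)$ be the supremum of the objective when $b$ is replaced by $q$. We assume throughout that $z^*=z(b)$ is finite.

We write $\|\cdot\|$ for the maximum norm, and $q^+=\max(q,0)$, $q^-=\max(-q,0)$ componentwise.

## 3 Superadditive Mixed Integer Duality

Let $\mathfrak H$ consist of the real valued functions $H$, in any number of real variables, that are nondecreasing and superadditive, vanish at $0$, and have a finite limit $\overline H(q)=\lim_{\epsilon\searrow0}H(\epsilon q)/\epsilon$ for every $q$. The superadditive dual (see Nemhauser and Wolsey (1988)) is

$$
(D)\qquad \min\{H(b):\ H(A_{.j})\ge c_j\ \ \forall j,\quad \overline H(B_{.j})\ge d_j\ \ \forall j,\quad H\in\mathfrak H\}.
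$$

We use the following standard facts.

**Lemma 3.1**

*a) A real valued $H$ lies in $\mathfrak H$ if and only if it is superadditive and there is a constant $C\ge0$ with $H(q)\ge-C\|q^-\|$ for all $q$.*

*b) $\mathfrak H$ is closed under nonnegative combinations, finite minima and compositions $G(H_1,\dots,H_l)$.*

*c) For $H\in\mathfrak H$, any matrices $A',B'$, and $x\in\mathbb Z^n_+$, $y\in\mathbb R^m_+$,*

$$
H(A'x+B'y)\ge\sum_jH(A'_{.j})x_j+\sum_j\overline H(B'_{.j})y_j .
$$

**Proof**

Let $H\in\mathfrak H$. Since $H(q)\ge lH(q/l)$ for all positive integers $l$, we have $H\ge\overline H$. The function $\overline H$ is positively homogeneous. Together with superadditivity this gives c). It also gives $H(q)\ge H(-\|q^-\|\mathbf 1)\ge\|q^-\|\,\overline H(-\mathbf 1)$.

Conversely, the two conditions in a) imply $H(0)=0$ and $H(q)\ge0$ for $q\ge0$. Hence $H$ is nondecreasing. Fix $q$ and put $\varphi(\epsilon)=H(\epsilon q)$, so that $\varphi(\epsilon)\ge-C'\epsilon$ with $C'=C\|q^-\|$. For $0<\epsilon<a$ and $l=\lfloor a/\epsilon\rfloor$, superadditivity gives $\varphi(a)\ge l\varphi(\epsilon)-C'\epsilon$. Thus $\limsup_{\epsilon\searrow0}\varphi(\epsilon)/\epsilon\le\varphi(a)/a$ for every $a>0$. So $\varphi(\epsilon)/\epsilon$ converges to $\inf_{a>0}\varphi(a)/a\ge-C'$. This proves a).

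The operations in b) preserve both conditions of a). $\square$

By c), every $H$ feasible for $(D)$ satisfies $H(q)\ge z(q)$ for all $q$. We call a feasible $H$ *optimal* if $H(b)=z^*$.

### 3.1 Cutting Plane Framework

Consider a system $A'x+B'y\le b'$ and a function $G\in\mathfrak H$. A *cut generated by $G$* is an inequality $gx+hy\le g_0$ with

$$
g_j\le G(A'_{.j}),\qquad h_j\le\overline G(B'_{.j}),\qquad g_0\ge G(b').\tag{2}
$$

It is valid by Lemma 3.1 c).

A *split function* has the form

$$
G(q)=\max_{i\in\mathbb Z}\ \min\{uq+\lambda i,\ u'q-\lambda'i\},\qquad u,u'\ge0,\quad\lambda,\lambda'\ge0,\quad\lambda+\lambda'>0.\tag{3}
$$

The maximum is attained at the floor or the ceiling of $(u'-u)q/(\lambda+\lambda')$. Adding maximizers shows that $G$ is superadditive, and $i=0$ gives the bound in Lemma 3.1 a). Hence $G\in\mathfrak H$.

A *split cut* is an inequality proved by nonnegative LP multipliers on both sides of a disjunction $px\le\delta$ or $px\ge\delta+1$, with $p$ and $\delta$ integral:

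$$
\begin{array}{lll}
uA'+\lambda p\ge g,& uB'\ge h,& ub'+\lambda\delta\le g_0,\\
u'A'-\lambda'p\ge g,& u'B'\ge h,& u'b'-\lambda'(\delta+1)\le g_0.
\end{array}
$$

We assume $\lambda+\lambda'>0$, since otherwise the inequality follows from the rows. The cut is then generated by (3). For the first two conditions in (2), take $i=p_j$ and $i=0$. For the third, note that every integer $i$ satisfies $i\le\delta$ or $i\ge\delta+1$. Lift-and-project and mixed integer rounding cuts are of this kind; see Nemhauser and Wolsey (1990) for the relation between split disjunctions and superadditive functions.

Now let $w$ be a row vector such that $wb'$ has fractional part $\alpha>0$. The *Gomory cut* of $w$ is given by equality in (2), with

$$
G(q)=\phi(wq)+\frac{w^-q}{1-\alpha},\qquad \phi(a)=\lfloor a\rfloor+\frac{(a-\lfloor a\rfloor-\alpha)^+}{1-\alpha}.
$$

Since $\phi(a)=\max_{i\in\mathbb Z}\min\{i,(a-\alpha i)/(1-\alpha)\}$, this is the split function with $(u,u',\lambda,\lambda')=(w^-,w^+,1-\alpha,\alpha)/(1-\alpha)$. It satisfies

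$$
G(q)+G(b'-q)=G(b'),\qquad G(q)\ge w^+q+\frac{\alpha}{1-\alpha}\,w^-q-1.\tag{4}
$$

The inequality follows from $\phi(a)\ge a-1$. Since $\phi(a+1)=\phi(a)+1$, the equation reduces to $\phi(a)+\phi(\alpha-a)=0$ for $0\le a<1$. Both terms vanish if $a\le\alpha$. Otherwise they are $(a-\alpha)/(1-\alpha)$ and $-1+(1-a)/(1-\alpha)$, whose sum is zero.

### 3.2 Branch-and-Bound Framework

Consider a finite rooted tree in which every inner node has a left and a right child. Let $V$ be its set of inner nodes and $N=|V|+1$ its number of leaves. For a leaf $t$, put $\sigma_{tv}=1$ if $t$ lies in the left subtree of $v$, $\sigma_{tv}=-1$ if it lies in the right subtree, and $\sigma_{tv}=0$ otherwise. For $\xi\in\mathbb R^V$ let

$$
\xi^t=(\sigma_{tv}\xi_v)_{v\in V}.
$$

A *threshold vector* is an element $\gamma$ of $(\mathbb Z\cup\{\pm\infty\})^V$. It *sends* each $\xi\in\mathbb Z^V$ to a leaf: starting at the root, go left at $v$ if $\xi_v\le\gamma_v$, and right otherwise. For integral $\gamma$ define $\gamma^{[t]}\in\mathbb Z^V$ by

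$$
\gamma^{[t]}_v=\begin{cases}\gamma_v&\text{if }\sigma_{tv}=1,\\-\gamma_v-1&\text{if }\sigma_{tv}=-1,\\0&\text{if }\sigma_{tv}=0.\end{cases}
$$

An integral $\gamma$ sends $\xi$ to $t$ exactly when $\xi^t\le\gamma^{[t]}$.

A *monotone system* on the tree consists of a product $J=\prod_vJ_v$ of nonempty integer intervals, possibly infinite, and of one *test* for each leaf. Every $\xi\in J$ passes or fails each test, subject to the rule

$$
\xi\text{ passes test }t,\quad\eta\in J,\quad\xi^t\le\eta^t\quad\Longrightarrow\quad\eta\text{ passes test }t.
$$

In particular, test $t$ depends only on the coordinates of the ancestors of $t$. If these coordinates are fixed for the ancestors of some node, its subtree again carries a monotone system.

A *solution* is a point of $J$ that passes all tests. A *refutation* is a threshold vector that sends every point of $J$ to a leaf whose test it fails. The next lemma is closely related to the structural interpolation lemma of Gläser and Pfetsch (2023).

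**Lemma 3.2** *A monotone system has either a solution or a refutation, and not both.*

**Proof**

A refutation clearly excludes a solution. Suppose there is no solution. We construct a refutation by induction, the case $N=1$ being trivial.

Let $v$ be the root, and let $I$ be the set of $i\in J_v$ for which the left subtree has no solution when $\xi_v=i$. By monotonicity, $I=\{i\in J_v:i\le\gamma_v\}$ for some $\gamma_v\in\mathbb Z\cup\{\pm\infty\}$. For $i\in J_v\setminus I$ the right subtree has no solution, because the two subtrees have disjoint variables.

Define a system on the left subtree in which a point passes test $t$ if it passes the original test for some $\xi_v\in I$. This system is monotone. If it had a solution, the largest of the finitely many values of $\xi_v$ used by its leaves would serve all of them, contrary to the definition of $I$. By induction it has a refutation.

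Treat the right subtree in the same way, with $J_v\setminus I$ and the smallest value used. The two refutations together with $\gamma_v$ refute the whole system. $\square$

Let $\ell_t:\mathbb Z^V\to\mathbb R$ be nondecreasing functions, one for each leaf. For a threshold vector $\gamma$ put

$$
\ell[\gamma]=\sup\{\ell_t(\xi^t):\ \xi\in\mathbb Z^V,\ \gamma\text{ sends }\xi\text{ to }t\}.
$$

If $\gamma$ is integral, then $\ell[\gamma]=\max_t\ell_t(\gamma^{[t]})$. Call the family *proper* if, for each $v$, both subtrees of $v$ contain a leaf $t$ such that $\ell_t(r)\to\infty$ as $r_v\to\infty$, for any fixed values of the other coordinates.

**Lemma 3.3** *We have*

$$
\sup_{\xi\in\mathbb Z^V}\ \min_t\ \ell_t(\xi^t)=\min_\gamma\ \ell[\gamma]<\infty .
$$

*If the family is proper, the minimum is attained by an integral $\gamma$.*

**Proof**

Let $\mu$ be the left hand side. Clearly $\mu\le\ell[\gamma]$ for every $\gamma$, so $\mu$ is finite. The tests $\ell_t(\xi^t)>\mu$ form a monotone system on $\mathbb Z^V$ without a solution. A refutation $\gamma$ satisfies $\ell[\gamma]\le\mu$.

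Now let the family be proper and let $\gamma$ have an infinite entry. Call a node *reached* if $\gamma$ sends some point through it. Both children of a reached node with a finite entry are reached. Hence some reached node has an infinite entry; let $v$ be a deepest one.

The node $v$ directs all points into one of its subtrees, and all entries in that subtree are finite. Each leaf of that subtree therefore receives some point $\xi$, and still receives it when $\xi_v$ is changed arbitrarily. Properness gives $\ell[\gamma]=\infty$, so $\gamma$ is not a minimizer. $\square$

#### 3.2.1 Deciding Monotone Systems

To evaluate the price function we must *decide* finite monotone systems, that is, determine whether they have a solution. The *range* of a system is $\max_v|J_v|$. A *step* is one test or one elementary operation on integers. All integers used below have length polynomial in $N$ and in the length of the end points of the $J_v$.

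The first procedure uses few tests but many other steps. It is a halving argument, like the one of Chen et al. (2024) for contraction maps.

**Lemma 3.4** *A monotone system of range at most $K$ can be decided with at most $2N^2\ln(K+1)+1$ tests and $(K+1)^{O(N)}$ steps.*

**Proof**

If a refutation exists, there is one with $\min J_v-1\le\gamma_v\le\max J_v$ for all $v$. Let $U$ be the list of all integral vectors within these bounds, and let $S$ be the list of all points of $J$. We delete from $S$ only points that are not solutions, and from $U$ only vectors that are not refutations. By Lemma 3.2, the system is decided when one list is empty.

Suppose both lists are nonempty. We walk down from the root, choosing the coordinates of a point $\eta\in J$ and shrinking sets $S'$ and $U'$, initially $S$ and $U$. At a node $v$, let $\beta\in(0,1)$ be the fraction of the leaves below $v$ that lie on its left. Let $\eta_v$ be the least integer such that at least $\beta|S'|$ members of $S'$ have $\xi_v\le\eta_v$. Then $\eta_v\in J_v$, and at least $(1-\beta)|S'|$ members have $\xi_v\ge\eta_v$.

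- If at least $\beta|U'|$ members of $U'$ have $\gamma_v\ge\eta_v$, keep these, keep the $\xi$ with $\xi_v\le\eta_v$, and go left.
- Otherwise keep the $\gamma$ with $\gamma_v<\eta_v$, keep the $\xi$ with $\xi_v\ge\eta_v$, and go right.

On reaching a leaf $t$, complete $\eta$ arbitrarily. The factors $\beta$ or $1-\beta$ along the path have product $1/N$, so $|S'|\ge|S|/N$ and $|U'|\ge|U|/N$. Every $\xi\in S'$ satisfies $\xi^t\le\eta^t$, and every $\gamma\in U'$ sends $\eta$ to $t$.

Apply test $t$ to $\eta$. Delete $S'$ if it fails, and $U'$ if it passes. Each test multiplies $|S||U|$ by at most $1-1/N$. Initially this product is at most $(K+1)^{2N}$, and both bounds follow. $\square$

The second procedure reduces the range. It adapts the classical argument that bounds the depth of a decision tree by the product of two certificate sizes (see Blum and Impagliazzo (1987)).

**Lemma 3.5** *Let $\kappa\ge1$ be an integer. A monotone system of range at most $2^\kappa$ can be decided by deciding at most $N^3\kappa^2$ monotone systems of range at most $N\kappa$ on the same tree. Each test of these systems is one test of the given system, and the remaining work is polynomial in $N$ and $\kappa$.*

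**Proof**

Maintain a partition of each $J_v$ into intervals, starting with a single part. The variables of the *coarse system* choose one part $I_v$ for each $v$, the parts being numbered in increasing order. The box $I=\prod_vI_v$ passes test $t$ if one of its points does. This takes one original test, at a corner of $I$ that maximizes $\xi^t$. The coarse system is monotone.

Perform $(N-1)\kappa+1$ rounds. In each round, decide the coarse system. If it has no solution, neither has the given system, and we stop. Otherwise find a solution $I$ by repeatedly restricting one variable to a half of its range that preserves solvability. Then split every $I_v$ with more than one element into two parts of nearly equal size.

Each round adds at most one part to each partition, so the coarse ranges are at most $N\kappa$. A round needs at most $1+(N-1)\lceil\log_2(N\kappa)\rceil\le N^2\kappa$ decisions.

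If all rounds are completed, we answer that a solution exists. Suppose instead that there is a refutation $\gamma$. In each round, some $I_v$ contains both $\gamma_v$ and $\gamma_v+1$. Otherwise $\gamma$ would send all points of $I$ to one leaf, and $I$ would fail that test. For a fixed $v$, the part containing both numbers can be split at most $\kappa$ times. So at most $(N-1)\kappa$ rounds can be completed, a contradiction. $\square$

We now apply both procedures to small blocks of the tree. Feodorov and Haslebacher (2026) and Chen et al. (2026) similarly combine a query efficient method with a decomposition for contraction maps.

**Theorem 3.1** *A monotone system with $N$ leaves and range at most $R$, $R\ge2$, can be decided in a number of steps polynomial in $N$ and $\log R$.*

**Proof**

By Lemma 3.5 it suffices to decide systems of range at most $K$, $K\ge2$, in $O(KN^{16})$ steps. Let $M\ge2$ be the least integer with $K+1\le2^{M^2}$. Then $2^{(M-1)^2}\le K$, so $2^{O(M\log M)}=O(K)$. The numbers $K$ and $M$ stay fixed in the following recursion.

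**case a)** $N\le M$. Lemma 3.5 with $\kappa=M^2$ gives at most $M^7$ systems of range at most $M^3$. By Lemma 3.4 each needs at most $2M^2\ln(M^3+1)+1\le M^5$ tests. In total we use at most $M^{12}$ tests and $2^{O(M\log M)}=O(K)$ steps.

**case b)** $N>M$. Call a node *large* if its subtree has more than $N/M$ leaves. The root is large and no leaf is. A large node is an *end*, a *link* or a *fork* according as it has zero, one or two large children. A subtree is *pendant* if its root is not large but has a large parent. The pendant subtrees have leaf numbers $N_i\le N/M$ with $\sum_iN_i=N$.

The ends have disjoint subtrees, so there are fewer than $M$ of them. Removing the pendant subtrees and suppressing the links leaves a binary tree whose inner nodes are the forks and whose leaves are the ends.

We define a *contracted system* on this tree. Values of the forks pass the test of an end $e$ if values can be given to $e$ and to the links above it so that all pendant subtrees attached to these nodes have solutions. Each of these subtrees lies on the same side as $e$ of every fork above it. Hence the contracted system is monotone.

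The test of $e$ can be carried out greedily, from the root downwards. At a link, consider the values for which its pendant subtree has a solution, given the values above. Choose the smallest if the pendant subtree is on the left, and the largest if it is on the right. If there is none, report failure. At $e$, choose the smallest value for which the left subtree has a solution, failing if there is none, and then decide the right subtree.

To see that this is correct, suppose that suitable values exist. By induction along the path, each greedy value exists and is at least as favourable to the remaining subtrees as the corresponding suitable value. So the greedy procedure succeeds. Using bisection, it makes at most $M^2$ recursive calls on each pendant subtree.

A solution of the given system clearly solves the contracted system. Conversely, take a solution of the contracted system. The greedy value of a link depends only on the values of the forks above it, so the greedy choices for different ends agree. Together they make every pendant subtree solvable. These subtrees have disjoint variables, so the given system has a solution.

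We decide the contracted system by case a). This makes at most $M^{14}$ recursive calls on each pendant subtree. Choose $Z=O(K)$ so that case a) takes at most $Z$ steps and the work outside the recursive calls takes at most $ZN$ steps. By induction, the total is at most

$$
M^{14}\sum_iZN_i^{16}+ZN\le M^{14}ZN\Big(\frac NM\Big)^{15}+ZN\le ZN^{16}.\qquad\square
$$

### 3.3 Superadditive Duality in Branch-and-Cut Framework

A *run* of branch-and-cut is a tree as in Section 3.2 with a system of rows at each node, formed as follows.

- The root starts with $Ax+By\le b$.
- At any node, finitely many cuts (2) are added one after another. Each may use all rows present, including branching rows and earlier cuts.
- An inner node $v$ has a vector $p_v\in\mathbb Z^n$ and a threshold $\delta_v\in\mathbb Z$. Its children inherit its rows. The left child also receives $p_vx\le\delta_v$, and the right child receives $-p_vx\le-\delta_v-1$.

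Let $A^tx+B^ty\le b^t$ be the final system at the leaf $t$. The run is *terminated* if each leaf carries multipliers with

$$
\pi^t\ge0,\qquad\pi^tA^t\ge c,\qquad\pi^tB^t\ge d,\qquad\pi^tb^t\le z^*.\tag{5}
$$

When the LP relaxation of $(P_{MIP})$ has a finite optimum, this is the usual stopping rule. A leaf whose LP value is at most $z^*$ supplies its optimal dual solution. An infeasible leaf supplies the dual solution of the relaxation plus a large multiple of a dual ray.

We now make the right hand sides at $t$ functions of $(q,r)\in\mathbb R^k\times\mathbb R^V$. The original rows receive $q$, and the branching row of an ancestor $v$ receives $r_v$. A cut generated by $G$ receives the value of $G$ at the right hand sides of the preceding rows. Let $\psi^t(q,r)$ be the resulting vector, and define the *leaf function*

$$
L_t(q,r)=\pi^t\psi^t(q,r).
$$

**Lemma 3.6** *In a terminated run, $L_t\in\mathfrak H$ and $L_t(b,\delta^{[t]})\le z^*$. Moreover, for all $x\in\mathbb Z^n_+$ and $y\in\mathbb R^m_+$, the vector $\xi=(p_vx)_{v\in V}$ satisfies*

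$$
L_t(Ax+By,\xi^t)\ge cx+dy\qquad\text{for every leaf }t.\tag{6}
$$

**Proof**

The first claim follows from Lemma 3.1 b). Induction over the rows, using (2) and monotonicity, gives $\psi^t(b,\delta^{[t]})\le b^t$. With (5) this proves the second claim.

Next, $\psi^t(Ax+By,\xi^t)\ge A^tx+B^ty$. Equality holds in the original rows and in the branching rows. For a cut $gx+hy\le g_0$ generated by $G$ from rows with matrices $A',B'$, induction shows that the corresponding entry is at least $G(A'x+B'y)$. By Lemma 3.1 c) and (2), this is at least $gx+hy$. Multiplying by $\pi^t$ gives (6). $\square$

For a threshold vector $\gamma$, let $F_\gamma(q)$ be the number $\ell[\gamma]$ for the family $\ell_t=L_t(q,\cdot)$. For integral $\gamma$ this is

$$
F_\gamma(q)=\max_tL_t(q,\gamma^{[t]}),
$$

the bound that the run proves at $q$ when its thresholds are moved to $\gamma$. An infinite threshold discards one branch. If the run branches on variables and its cuts are functions of the original rows, then $F_\delta$ is the function (1), with $\alpha^t$ collecting the terms of the branching rows.

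A run is a *rational run with split cuts* if all cuts are generated by given split functions (3), and the problem data, the data of these functions and the multipliers $\pi^t$ are rational. Its encoding lists the tree and all these numbers in binary.

**Theorem 3.2** *Suppose that $z^*$ is finite and that a terminated run for $(P_{MIP})$ is given. Define*

$$
F(q):=\sup_{\xi\in\mathbb Z^V}\ \min_t\ L_t(q,\xi^t).\tag{7}
$$

*a) $F$ belongs to $\mathfrak H$ and is an optimal solution of the superadditive dual $(D)$.*

*b) For every $q\in\mathbb R^k$,*

$$
z(q)\le F(q)=\min_\gamma F_\gamma(q)\le F_\delta(q),
$$

*where $\gamma$ ranges over all threshold vectors.*

*c) For a rational run with split cuts and rational $q$, the values $F(q)$ and $\overline F(q)$ can be computed exactly in time polynomial in the encoding length of the run and of $q$.*

**Proof**

**a) and b)** Lemma 3.3 gives $F(q)=\min_\gamma F_\gamma(q)\le F_\delta(q)<\infty$. Taking $\xi=0$ in (7) gives $F(q)\ge-C\|q^-\|$ for some constant $C$. Since $(\xi+\eta)^t=\xi^t+\eta^t$ and each $L_t$ is superadditive,

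$$
\min_tL_t(q+q',(\xi+\eta)^t)\ge\min_tL_t(q,\xi^t)+\min_tL_t(q',\eta^t).
$$

Taking suprema shows that $F$ is superadditive. Thus $F\in\mathfrak H$ by Lemma 3.1 a).

By (6), $F(Ax+By)\ge cx+dy$ for all $x\in\mathbb Z^n_+$, $y\in\mathbb R^m_+$. In particular $F(A_{.j})\ge c_j$ and $F(\epsilon B_{.j})\ge\epsilon d_j$ for $\epsilon>0$. So $F$ is feasible for $(D)$, and $F\ge z$. Finally $F(b)\le F_\delta(b)\le z^*$ by Lemma 3.6.

**c)** Let $\Delta$ be the product of all denominators in the input. By induction over the rows, $L_t(q,r)$ is a multiple of $1/\Delta$ for integral $r$. A split function is evaluated by trying two integers. It satisfies $|G(a)|\le\max(\|u\|_1,\|u'\|_1)\|a\|$, by the choice $i=0$ and the inequality $G(a)\le-G(-a)$. Hence $L_t(q,r)$ can be computed in time polynomial in the input and the length of $r$.

Next we bound $\xi$. Consider the auxiliary MIP that maximizes a real variable $\theta$ subject to $\theta\le\pi^t\psi^t$ for all $t$. Here $\psi^t$ has the entries $q$ in the original rows and $\sigma_{tv}\xi_v$ in the branching rows, with $\xi$ integral. Each cut entry is a real variable $s$, with its own integer variable $i$ and the constraints

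$$
s\le u\psi+\lambda i,\qquad s\le u'\psi-\lambda'i,
$$

where $\psi$ consists of the preceding entries. All the vectors $u,u',\pi^t$ are nonnegative, so for fixed $\xi$ the largest feasible $\theta$ is $\min_tL_t(q,\xi^t)$. The auxiliary MIP therefore has polynomial size and the finite value $F(q)$.

A rational polyhedron can be written as $\operatorname{conv}X+\operatorname{cone}Y$, where $X$ and $Y$ are finite sets of vectors, each of length polynomial in that of the defining system (Schrijver (1986), Theorem 10.2). Apply this to the relaxation of the auxiliary MIP, and scale the vectors of $Y$ to be integral. None of them increases $\theta$, since $F(q)$ is finite.

By Carathéodory's theorem, a feasible point has a representation in which the number of vectors from $Y$ is at most the dimension. Removing the integer parts of their coefficients preserves feasibility and does not decrease $\theta$. Hence (7) is attained with $\|\xi\|\le W$, for a computable integer $W$ of polynomial length.

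For given $\theta$, the tests $L_t(q,\xi^t)\ge\theta$ form a monotone system on $\{-W,\dots,W\}^V$. It has a solution exactly when $F(q)\ge\theta$, and Theorem 3.1 decides this in polynomial time. The value $F(q)$ is a multiple of $1/\Delta$ between $\min_tL_t(q,0)$ and $F_\delta(q)$. Bisection finds it in polynomial time.

It remains to compute $\overline F(q)$. Replace $q$ by $\epsilon q$ and fix all integer variables of the auxiliary MIP. By induction over the rows, the largest feasible $\theta$ is the minimum of finitely many functions $a+a'\epsilon$ with $a\in\Delta^{-1}\mathbb Z$ and $|a'|\le E$. Here $E\ge1$ is a computable integer of polynomial length that does not depend on the fixed integers.

Put $\epsilon_0=1/(3\Delta E)$. Any two such affine functions compare in the same way throughout $(0,\epsilon_0]$. So the one that gives $F(\epsilon_0q)$ gives $F(\epsilon q)$ on this whole interval. Its constant term is zero because $\overline F(q)$ is finite. Thus $\overline F(q)=F(\epsilon_0q)/\epsilon_0$. $\square$

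A leaf may also store further dual feasible vectors, such as those of its ancestors, as in Schrage and Wolsey (1985). One then takes for $L_t$ the minimum of the corresponding functions. Lemma 3.6 and Theorem 3.2 hold with the same proofs.

Superadditivity has two immediate uses. First, any collection of new integer activities with columns $a$ and profits at most $F(a)$ leaves the optimal value unchanged, because $F$ stays dual feasible. The same holds for continuous activities with $\overline F$.

Second, $z(q)\le F(q)\le z^*-z(b-q)$. So $F(q)=z(q)$ for $q=Ax+By$ whenever $x$ is integral and $(x,y)$ lies between $0$ and an optimal solution.

**Example.** The following is a variant of the problem with which Cook et al. (1990) showed that split cuts need not terminate:

$$
\max\{y:\ y-x_1\le0,\ \ y-x_2\le0,\ \ y+x_1+x_2\le2,\ \ x\in\mathbb Z^2_+,\ y\ge0\}.
$$

Branch on $x_1\le0$ or $x_1\ge1$, and in the second case on $x_2\le0$ or $x_2\ge1$. The leaf functions are $q_1+r_1$, $q_2+r_2$ and $q_3+r_1+r_2$. Hence

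$$
F_\delta(q)=\max\{q_1,\,q_2,\,q_3-2\},\qquad F(q)=\max_{\xi\in\mathbb Z^2}\min\{q_1+\xi_1,\,q_2+\xi_2,\,q_3-\xi_1-\xi_2\}.
$$

At $q=(0,0,3l)$, with $l$ a positive integer, $F_\delta(q)=3l-2$ while $F(q)=z(q)=l$. Now consider a new integer activity with column $a=(1,0,0)$ and profit $1$. The price $F_\delta(a)=1$ suggests that it can be ignored, although it raises the optimal value. The new price is $F(a)=0$.

#### 3.3.1 Maximal Price Functions

For pricing activities, a larger optimal function is better, since it excludes more of them. An optimal solution of $(D)$ is *maximal* if no other optimal solution is at least as large everywhere. We obtain maximality from a symmetry condition of the kind used by Gomory and Johnson (1972).

**Theorem 3.3** *Suppose that the LP relaxation of $(P_{MIP})$ has a finite optimum, and that a terminated run has only Gomory cuts, or no cuts. After changing the leaf multipliers and deleting unused branchings, the function (7) of the resulting run satisfies*

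$$
F(q)+F(b-q)=z^*\qquad\text{for all }q\in\mathbb R^k,\tag{8}
$$

*and is a maximal optimal solution of $(D)$. If the run is rational, the modification takes polynomial time and Theorem 3.2 c) applies to the result.*

**Proof**

Let $\pi^0$ be an optimal dual solution of the LP relaxation, extended by zeros to the other rows. Its value is at least $z^*$. Replace each $\pi^t$ by a convex combination of $\pi^t$ and $\pi^0$ whose value is exactly $z^*$. The run is still terminated.

Say that a row *uses* $v$ if it is the branching row of $v$, or a cut whose vector $w$ is nonzero on a row that uses $v$. A leaf $t$ uses $v$ if $\pi^t$ is positive on such a row. In that case the inequality in (4), applied inductively, gives $L_t(q,r)\to\infty$ as $r_v\to\infty$.

Suppose that no leaf in one of the two subtrees of $v$ uses $v$. Delete the other subtree, merge $v$ with its remaining child, and delete all rows that use $v$. The deleted rows have coefficient zero in the remaining cuts and multipliers. So we again have a terminated run with Gomory cuts. Repeat as long as possible. At the end, the family $L_t(q,\cdot)$ is proper for every $q$.

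Since Gomory cuts satisfy (2) with equality, $\psi^t(b,\delta^{[t]})=b^t$. Induction over the rows, using the equation in (4), gives

$$
\psi^t(q,r)+\psi^t(b-q,\delta^{[t]}-r)=b^t .
$$

Multiplying by $\pi^t$ yields $L_t(q,r)+L_t(b-q,\delta^{[t]}-r)=z^*$. For integral $\gamma$ we have $\delta^{[t]}-\gamma^{[t]}=(\delta-\gamma)^t$. By Lemma 3.3,

$$
F(q)=\min_{\gamma\in\mathbb Z^V}\max_tL_t(q,\gamma^{[t]})
=z^*-\max_{\gamma\in\mathbb Z^V}\min_tL_t(b-q,(\delta-\gamma)^t)=z^*-F(b-q).
$$

This is (8). If $H\ge F$ is optimal for $(D)$, then

$$
H(q)\le H(b)-H(b-q)\le z^*-F(b-q)=F(q),
$$

so $H=F$. For a rational run, $z^*=F_\delta(b)$ and $\pi^0$ can be computed in polynomial time, and so can the modified run. $\square$

For this maximal function, the comparison in Theorem 3.2 b) refers to the modified multipliers.

#### 3.3.2 A Converse for Branch-and-Bound

A *tree function with $N$ terms* is a function

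$$
H(q)=\sup_{\xi\in\mathbb Z^V}\ \min_t\ (u^tq+\lambda^t\xi^t),\qquad u^t\in\mathbb R^k_+,\quad\lambda^t\in\mathbb R^V_+,
$$

on a tree with $N$ leaves, such that both subtrees of every $v\in V$ contain a leaf with $\lambda^t_v>0$. This definition involves neither the columns of the problem nor any branching disjunctions. The next theorem recovers the disjunctions from the function.

**Theorem 3.4** *Let $z^*$ be finite. Then $(P_{MIP})$ has a terminated run without cuts, with arbitrary integral branching vectors and at most $N$ leaves, if and only if $(D)$ has an optimal solution that is a tree function with at most $N$ terms.*

**Proof**

Given such a run, delete unused branchings as in the proof of Theorem 3.3. The leaf functions are linear, so (7) is then a tree function. It is optimal by Theorem 3.2.

Conversely, let $H$ be an optimal tree function. We first prove the following claim: if $\xi\in\mathbb R^V$ and numbers $s_t\le0$ satisfy $s_t+\lambda^t\xi^t\ge0$ for all $t$, then $s=0$ and $\xi=0$.

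This is clear for a single leaf. Otherwise let $v$ be the root, and assume by symmetry that $\xi_v\le0$. Apply induction to the left subtree with the numbers $s_t+\lambda^t_v\xi_v\le0$. All these numbers vanish, as do the variables of that subtree. Hence $s_t=0$ on the left, and $\xi_v=0$ because some $\lambda^t_v$ is positive there. Induction on the right subtree completes the proof of the claim.

Take $s=0$ in the claim. By compactness of the unit sphere, there is $\rho>0$ with $\min_t\lambda^t\xi^t\le-\rho\|\xi\|$ for all $\xi$. So the supremum defining $H$ is always attained, and for small arguments it is attained at $\xi=0$. Therefore $\overline H(q)=\min_tu^tq$.

For each $j$ choose a maximizer $\xi(j)$ for $H(A_{.j})$, and put $p_v=(\xi(1)_v,\dots,\xi(n)_v)$. Feasibility of $H$ gives, for every leaf,

$$
u^tA+\sum_v\lambda^t_v\sigma_{tv}p_v\ge c,\qquad u^tB\ge d.
$$

The family $\ell_t(r)=u^tb+\lambda^tr$ is proper. By Lemma 3.3 there is an integral $\delta$ with

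$$
u^tb+\lambda^t\delta^{[t]}\le H(b)=z^*\qquad\text{for all }t.
$$

Branch at each $v$ with $p_v$ and $\delta_v$. The multipliers $u^t$ on the original rows and $\lambda^t_v$ on the branching rows satisfy (5). $\square$

## 4 Summary

A terminated branch-and-cut run whose cuts are generated by functions in $\mathfrak H$ determines an optimal superadditive price function. It is obtained from the known function by choosing the branching thresholds optimally for each right hand side. For rational runs with split cuts, the function and its directional derivative at zero can be evaluated in polynomial time. With Gomory cuts and an LP relaxation with finite optimum it can be made maximal. Without cuts, the least number of its terms equals the least number of leaves of a tree.

The time bound is measured in the length of the run, which may be exponential in the size of the problem. The exponent in Theorem 3.1 is large, and we make no claim about practical speed. An evaluation procedure of low degree would be a natural subject for further work.
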